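# Accelerating Zeroth-order Optimization without Optimizer States

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) fine-tuning needs little more memory than one copy of the weights. Accelerated ZO methods lose this advantage: they improve the query complexity from $d\kappa$ to $d\sqrt\kappa$, for dimension $d$ and condition number $\kappa$, by storing a second vector as large as the model. This paper shows that acceleration is possible with no momentum buffer at all. We construct a method whose every iteration adds a constant number of predetermined directions to the weights, each multiplied by a finite difference at the current point. On quadratics of effective rank $d_{\rm eff}$, it contracts the error with $\tilde O(d\kappa^{1/2+\delta}(d/d_{\rm eff})^{C_\delta})$ queries, for any $\delta>0$. Consequently, $\tilde O(d\kappa^{1-c})$ queries suffice for **every** strongly convex quadratic, where $c>0$ is an absolute constant. The first bound also holds near every nondegenerate local minimizer of a $C^2$ loss. The main idea is that a subspace over which the loss has been minimized can serve as temporary memory, accessed through the loss itself.

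## 1 Introduction

Memory is the main reason to fine-tune language models with ZO methods. MeZO (Malladi et al., 2023) perturbs and updates the weights in place and regenerates its directions from seeds. The cost is slow convergence. On a quadratic of dimension $d$ and condition number $\kappa$, it can need about $d\kappa$ loss evaluations to halve the error. Accelerated random search needs only $O(d\sqrt\kappa)$ (Nesterov and Spokoiny, 2017), but doubles the memory.

Chen et al. (2024) approached this conflict with LOZO. They reuse a random subspace over many iterations, which they call lazy sampling, and interpret the result as subspace optimization. Their variant LOZO-M keeps momentum only within the current subspace. Its overhead is small, but it has no acceleration guarantee. The underlying question is whether a ZO method can be accelerated while storing essentially nothing but the weights.

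We answer this question affirmatively for quadratics, and hence locally for smooth losses. Our method takes lazy sampling to its extreme: it samples a nested family of subspaces once and reuses it throughout. Our contributions are as follows.

- **Memory from curvature.** We show how to write a gradient sketch into the weights as a tiny displacement, amplify it by gradient ascent, and read it back with finite differences (Lemma B.7).
- **A nearly accelerated rate without state.** We construct a stateless accelerated ZO method, SAZO. On the problems that are hardest for MeZO, those with $d_{\rm eff}\ge d/\kappa^{o(1)}$, it needs $\tilde O(d\kappa^{1/2+o(1)})$ queries (Theorem 4.1).
- **A polynomial speedup for every spectrum.** The worst-case complexity of stateless ZO optimization of quadratics is $\tilde O(d\kappa^{1-c})$, including the hyperparameter search (Corollary 4.2).
- **A lower bound for existing methods.** No predetermined learning-rate schedule gives MeZO or LOZO such a speedup in expected loss (Proposition 3.1).

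### 1.1 Related Work

**Zeroth-order and subspace optimization.** The dimension in unaccelerated ZO rates can be replaced by the effective rank of the Hessian (Malladi et al., 2023; Ye et al., 2025). The dependence on $\kappa$ remains linear. Park et al. (2025) find similar rates for a broad class of subspace perturbations. Randomized subspace Nesterov methods (Omiya et al., 2026) use full-size auxiliary iterates, while the scheme described by Jin et al. (2026) uses momentum only inside each subproblem. We know of no earlier bound $\tilde O(d\kappa^{1-c})$ for general quadratics with a constant amount of optimizer state.

**Acceleration without momentum.** Chebyshev step sizes accelerate gradient descent on quadratics (Young, 1953) and can be ordered stably (Lebedev and Finogenov, 1971; Agarwal et al., 2021). Silver step sizes give partial acceleration on convex functions (Altschuler and Parrilo, 2025); Bai et al. (2025) study a stochastic two-step version. These methods apply a whole gradient at once, so a direct ZO implementation must first store $d$ finite differences. The closest classical result is successive over-relaxation (Young, 1954). It attains the $\sqrt\kappa$ rate in place, but for special matrices, such as consistently ordered ones.

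**Computing with little memory.** Known memory lower bounds, such as that of Marsden et al. (2022), concern nonsmooth problems and superlinear memory. Using occupied memory as workspace is the theme of catalytic computation (Buhrman et al., 2014), although our method cannot read that memory directly. Equalizing growth rates by random rotations goes back to Arnold et al. (1983), and averaging by conjugation is standard in dynamical decoupling (Viola et al., 1999). Our nested solvers follow the pattern of multilevel preconditioning (Axelsson and Vassilevski, 1989).

## 2 Preliminaries

This section fixes the problem and the class of algorithms.

### 2.1 Zeroth-Order Optimization of Quadratics

We collect all weights in $X\in\mathbb R^d$ and consider

$$f(X)=f^*+\tfrac12\langle X-X^*,A(X-X^*)\rangle. \tag{1}$$

The Hessian has eigenvalues $L=\lambda_1\ge\dots\ge\lambda_d=\mu>0$. Put $\kappa=L/\mu$ and $d_{\rm eff}=\operatorname{tr}(A)/L$.

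MeZO with learning rate $h=1/(3\operatorname{tr}A)$ satisfies

$$\mathbb E f(X^+)-f(X)\le-\Big(h-\frac{h^2}{2}(\operatorname{tr}A+2L)\Big)\|\nabla f(X)\|^2\le-\frac{f(X)-f^*}{3d_{\rm eff}\kappa}. \tag{2}$$

It therefore halves the expected error with $O(d_{\rm eff}\kappa)$ queries.

### 2.2 Stateless ZO Methods

A *stateless iteration* with $q$ probes is

$$X^{t+1}=X^t+\sum_{i=1}^q\frac{f(X^t+\epsilon v_i^t)-f(X^t-\epsilon v_i^t)}{2\epsilon}\,w_i^t. \tag{3}$$

The probe directions $v_i^t$ and update directions $w_i^t$ are fixed before the run, and learning rates are absorbed into $w_i^t$. A *program* is a finite sequence of such iterations. Its *length* is its total number of finite differences, each of which costs two queries.

MeZO and LOZO have this form with $q=1$. As in those methods, directions are regenerated from a random seed, which we idealize as a read-only random tape. Iteration (3) is linear in the finite differences and never inspects the weights. In particular, it cannot hide a second vector in their low-order digits.

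## 3 Storing a Gradient Sketch in the Weights

**Learning-rate schedules alone do not suffice.** On an $m\times n$ weight matrix, LOZO probes along $UV^\top$ and updates along the same direction. The Gaussian matrix $U\in\mathbb R^{m\times r}$ is fresh at each iteration. The matrix $V\in\mathbb R^{n\times r}$ is resampled independently every $\nu$ iterations. As in the analysis of Chen et al., assume $V^\top V=nI$ and $\mathbb EVV^\top=rI$. MeZO is the case $r=n$.

**Proposition 3.1.** *Let $k$ divide $m$, with $mr\ge1024k^3$. There is a quadratic with $d=mn$, $\kappa=2^{k-1}$ and $d_{\rm eff}\ge d/k$ that has the following property. If LOZO, with any $\nu$ and any predetermined learning rates, halves the expected optimality gap from every starting point, then it uses at least $d\kappa/(100k^3)$ iterations.*

The proof is in Appendix A.1.

**Long steps need a buffer.** Chebyshev acceleration on a subspace needs block updates $X\leftarrow X+WV^\top\nabla f(X)$, where $V$ and $W$ have many columns and the step is long. If we apply the columns one at a time, the first moves change the gradient before the later probes have measured it. The usual remedy is to store the sketch $V^\top\nabla f(X)$.

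**A minimized subspace is a buffer.** Suppose the loss has been minimized over the span of a block of directions $Y$. Any later displacement within that span is visible through the gradient. We use this in four phases.

1. *Load.* Probe along $V$ and move along $Y$ by a tiny multiple of the result. The moves are too small to disturb later probes.
2. *Amplify.* Run gradient ascent within $\operatorname{span}Y$. The displacement grows exponentially. Interleaved random rotations, which nearly preserve the loss, make all its components grow at the same rate.
3. *Unload.* Probe along $Y$ and move along $W$. The stored displacement is now so large that even a long move along $W$ barely disturbs it.
4. *Erase.* Minimize over $\operatorname{span}Y$ again.

The net effect is a long block step for the loss with $\operatorname{span}Y$ minimized out. Its cost grows only polylogarithmically with the step size.

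## 4 Stateless Accelerated Zeroth-order Optimization

This section assembles these buffers into an algorithm and states its guarantees.

### 4.1 Algorithm Development

**Nested subspaces.** Building a buffer costs a power of its condition number, so we place buffers where the spectrum is flattest. Each buffer supports Chebyshev minimization over several further blocks. We then build a buffer twice as wide.

> **Algorithm 1 (SAZO).**
>
> Sample Gaussian directions once, split them into consecutive blocks, and group the blocks into epochs. Initially, STEP$(W,V)$ sweeps through the columns of $W$ and $V$.
>
> For each epoch, redefine two routines in terms of the previous STEP:
>
> 1. For the first block $Y$, let SOLVE repeat short descent STEPs on $Y$. Let the new STEP$(W,V)$ be: SOLVE, load $V$, amplify, unload $W$, SOLVE.
> 2. For each remaining block $Y$, let SOLVE repeat a Chebyshev cycle of STEPs on $Y$. Let the new STEP be: SOLVE, previous STEP, SOLVE.
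>
> Run the final SOLVE repeatedly.

Unrolling the recursion gives a program of the form (3). Appendix B specifies all parameters.

**Hyperparameter tuning.** The program depends on the block boundaries, on rough spectral scales at those boundaries, and on one amplification count per epoch. The theorem bounds the size of a grid that contains a good choice.

### 4.2 Convergence Analysis

**Theorem 4.1.** *For every $\delta>0$ there is $C_\delta\ge1$ with the following property. Given $d,\mu,L,d_{\rm eff}$, put*

$$R=C_\delta\,(d/d_{\rm eff})^{C_\delta}\kappa^{\delta}.$$

*From these four numbers one can draw a random list of at most $R$ programs, each with $q\le C_\delta$ and length at most*

$$R\,d\sqrt\kappa\,\log(2d).$$

*For every Hessian $A$ with these four values, with probability at least $0.9$, the list contains a program such that:*

1. *For all $X^*$ and all starting points, one pass reduces $f-f^*$ by a factor of at least $4$.*
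2. *In the norm $\|A^{1/2}\cdot\|$, the error within a pass grows by a factor of at most $(2\kappa d/d_{\rm eff})^{C_\delta}$. The same factor bounds the effect on the output of a perturbation of any iterate.*

*If $d_{\rm eff}\ge C_\delta$, one can take $q=1$.*

The proof is in Appendix B. The second statement shows that the method does not depend on exponentially large intermediate values. On the instance of Proposition 3.1, the theorem gives length $\tilde O(d\kappa^{1/2+\delta})$.

The overhead $R$ is large only when $d_{\rm eff}\ll d$, which is when (2) is already good.

**Corollary 4.2.** *There is an absolute constant $c>0$ such that, for every quadratic (1) and every $\gamma\in(0,1)$, stateless iterations with $q=O(1)$ reach $f(X)-f^*\le\gamma(f(X^0)-f^*)$ with probability at least $0.9$ using*

$$O\big(d\,\kappa^{1-c}\log(2d)\log(2/\gamma)\big)$$

*queries. Only $d,\mu,L,d_{\rm eff}$ need be known. The bound includes a grid search in which each trial restarts from $X^0$.*

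**Corollary 4.3.** *Let $f$ be $C^2$ near $X^*$, with $\nabla f(X^*)=0$ and $A=\nabla^2f(X^*)\succ0$. Fix a program that satisfies Theorem 4.1 for $A$. There is $r_0>0$ such that, if $\|A^{1/2}(X^0-X^*)\|\le r_0$ and pass $j=0,1,\dots$ uses $\epsilon\le r_0(2/3)^j$, then the error in this norm after $j$ passes is at most $r_0(2/3)^j$.*

Both corollaries are proved in Appendix A.2.

## 5 Conclusion and Limitations

Optimizer state is not necessary for ZO acceleration. Lazily reused subspaces can hold the information that long steps require. This gives a polynomial speedup in the worst case over all quadratics, and nearly the accelerated rate when the effective rank is large.

The result concerns queries and memory and does not yield a practical optimizer. The constants are very large and $c$ is small. Directions can be regenerated with $O_\delta(\log d)$ scalars and counters, but the direct procedure takes $d^{O(1+\log(d/d_{\rm eff}))}$ arithmetic operations. We do not treat minibatch noise, and the guarantee for nonquadratic losses is local. It remains open whether the exponent $1/2$ is attainable for every spectrum.

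## A Supplementary Proofs

### A.1 Proof of Proposition 3.1

Split the rows of $X$ into $k$ equal groups $X_0,\dots,X_{k-1}$, and let $f(X)=\frac12\sum_i2^{-i}\|X_i\|_F^2$. Put $p=mr/k$.

While $V$ is fixed, only $E=XV/\sqrt n$ changes. It follows MeZO with a rescaled learning rate $h$. The Gaussian fourth-moment formula gives

$$\mathbb E\|E_i^+\|_F^2\ge\varphi_i\,\mathbb E\|E_i\|_F^2,\qquad \varphi_i=1+\frac{u_i^2-2u_i}{p},\quad u_i=2^{-i}ph.$$

At the start of a period, $E_i$ carries a fraction $r/n$ of $\mathbb E\|X_i\|_F^2$. Since $1-r/n+(r/n)x\ge x^{r/n}$, the whole run multiplies $\mathbb E\|X_i\|_F^2$ by at least $\prod_t\varphi_{t,i}^{r/n}$. Starting in group $i$ therefore forces $\sum_t\log\varphi_{t,i}\le-(n/r)\log2$.

We claim that every iteration satisfies

$$\sum_i2^i\log\varphi_i\ge-64k^2/p.$$

This is clear for $h\le0$. For $h>0$, each term is at least $-4h$, because $\log(1+x)\ge2x$ on $[-1/2,0]$. This settles the case $ph\le16k$. If every $u_i>16k$, all terms are positive. Otherwise some $u_i\in(16k,32k]$. Then $u_i^2\le p$, so its term is at least $2^iu_i^2/(4p)\ge4kh$, and the sum is nonnegative.

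Summing the claim over $t_*$ iterations gives $64k^2t_*/p\ge\kappa(n/r)\log2$. Hence $t_*\ge d\kappa/(100k^3)$. ∎

### A.2 Proofs of the Corollaries

*Corollary 4.2.* Take $\delta=1/10$ and $c=1/(10C_\delta)$. If $d/d_{\rm eff}\ge\kappa^c$, use (2) and Markov's inequality. Otherwise $R=O(\kappa^{1/5})$. Run every listed program for $\lceil\log_4(1/\gamma)\rceil$ passes from $X^0$, and rerun the one with the lowest final loss. The total cost is $O(R^2d\sqrt\kappa\log(2d)\log(2/\gamma))$, and $R^2\sqrt\kappa=O(\kappa^{9/10})$. ∎

*Corollary 4.3.* The finite difference along $v$ equals

$$\tfrac12\int_{-1}^1\langle\nabla f(X+s\epsilon v),v\rangle\,ds=\langle A(X-X^*),v\rangle+o(\|X-X^*\|+\epsilon).$$

The program is finite, so one pass differs from its action on (1) by $o(\|X-X^*\|+\epsilon)$. On (1) it halves the error. For small $r$, it therefore maps error at most $r$ to error at most $2r/3$ whenever $\epsilon\le r$. ∎

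## B Convergence Analysis

We first formalize approximate block updates. We then show how to minimize over a block and how to turn a block into memory. Finally, we choose the blocks.

Matrix norms are spectral. The constants $C,c$ and those in $O(\cdot)$ are absolute.

### B.1 Programs and Channels

Put $y=A^{1/2}(X-X^*)$, so that $f-f^*=\|y\|^2/2$. For a block of directions $V$, write $\bar V=A^{1/2}V$. For $B\succeq0$, write $\|V\|_B=\|B^{1/2}V\|$.

Iteration (3) acts as $y\mapsto(I+\bar W\bar V^\top)y$, so every program has a matrix. Its *height* is the largest norm of the matrix of a prefix or suffix. Theorem 4.1 asks for a program of norm at most $1/2$ and polynomial height.

For a subspace $\mathcal Z$, let $P_{\mathcal Z}$ be the orthogonal projector onto $(A^{1/2}\mathcal Z)^\perp$. It represents exact minimization over $X+\mathcal Z$. The remaining Hessian is $A_{\mathcal Z}=A^{1/2}P_{\mathcal Z}A^{1/2}$. If all directions of a program lie in $\mathcal Z$, its matrix $M$ satisfies $MP_{\mathcal Z}=P_{\mathcal Z}M=P_{\mathcal Z}$.

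A matrix has *price $Q$ on $\mathcal Z$* if, for every $\zeta\in(0,1/2]$, we can construct a program with directions in $\mathcal Z$, length at most $Q\log_2(1/\zeta)$, and matrix within $\zeta$ of it. Every construction below uses only the given direction blocks, Gaussian draws and stated numerical parameters, with no other knowledge of $A$. Height bounds refer to these programs and are uniform in $\zeta$.

Call a sequence $M_1,\dots,M_k$ *$\beta$-bounded*, where $\beta\ge1$, if all products of consecutive factors have norm at most $\beta$. If each factor changes by at most $\zeta\le1/(k\beta)$, expanding shows that each such product changes by at most

$$\beta\big((1+\beta\zeta)^k-1\big)\le2k\beta^2\zeta. \tag{4}$$

**Lemma B.1.** *On a fixed subspace $\mathcal Z$, the following hold.*

1. *Transposition preserves price and height.*
2. *A $\beta$-bounded product of $k$ matrices of price $Q$ has price $kQ\log_2(4k\beta^2)$. Height grows by a factor of at most $2\beta$.*
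3. *If $M$ has price $Q$ and $\|M-P_{\mathcal Z}\|\le1/4$, then $P_{\mathcal Z}$ has price $4Q$, with the same height.*

*Proof.* For the first claim, reverse the program and exchange probe and update directions. For the second, approximate each factor within $\zeta/(2k\beta^2)$ and use (4). For the third, take a program with matrix $M'$ within $1/4$ of $M$. Then $\|M'\|\le1$, and $(M')^j-P_{\mathcal Z}=(M'-P_{\mathcal Z})^j$ has norm at most $2^{-j}$. ∎

The next definition describes the routine STEP. Put $c_0=1/400$.

**Definition B.2.** A *channel* $(\mathcal Z,B,n,Q)$, with $P=P_{\mathcal Z}$, is a family of matrices $T(W,V)$, indexed by $V,W\in\mathbb R^{d\times n}$ with $\|V\|_B,\|W\|_B\le1$, such that:

- **(C1)** $T(W,V)=P+P\bar WH\bar V^\top P$ for some matrix $H=H(W,V)$.
- **(C2)** There are a symmetric $N$ with $c_0I\preceq N\preceq I$, and matrices $\Psi(W)$, such that
$$\|T(W,V)-P-\Psi(W)\bar V^\top P\|\le\|W\|_B\|V\|_B^2,\qquad \|\Psi(W)-P\bar WN\|\le\|W\|_B^2.$$
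- **(C3)** $T(W,V)$ has price $Q$ on $\mathcal Z+\operatorname{span}V+\operatorname{span}W$.

Thus a channel performs block updates with a fixed, well-conditioned distortion $N$. A smaller $B$ permits longer steps, and $B$ can always be replaced by a larger matrix.

**Lemma B.3.** *With $q$ probes per iteration, there is a channel $(\{0\},A/K,q,q)$ of height $1+K$ for every $K>0$. With one probe per iteration, there is a channel $(\{0\},4A,n,n\lceil\log_22n\rceil)$ of height $2$ for every $n$.*

*Proof.* The first channel is $T=I+\bar W\bar V^\top$.

For the second, let $k=\lceil\log_22n\rceil$ and sweep $k$ times through the column pairs $(w_i/k,v_i)$. One sweep has matrix

$$I+k^{-1}\bar W(I-k^{-1}H)^{-1}\bar V^\top,$$

where $H$ is the strictly lower triangular part of $\bar V^\top\bar W$. Put $x=\|\bar V\|\|\bar W\|\le1/4$. Splitting the triangle dyadically into at most $k$ direct sums of submatrices gives $\|H\|\le kx$. Each sweep is therefore within $4x^2/(3k)$ of $I+\bar W\bar V^\top/k$. It follows that $\|T-I-\bar W\bar V^\top\|\le4x^2$, which gives (C2) with $\Psi(W)=\bar W$ and $N=I$. Every partial sweep has norm at most $1+1/(3k)$, which bounds the height. ∎

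### B.2 Minimizing over a Block

We include a short proof of the classical stability of Chebyshev steps.

**Lemma B.4.** *For $a\in(0,1)$, there are $k\le4/\sqrt a$ numbers $t_i\in[1,1/a]$ such that, for all $\lambda\in[a,1]$, the sequence $(1-t_i\lambda)_i$ is $4k^4$-bounded and its product has modulus at most $1/9$.*

*Proof.* Take a power of two $k\in[2/\sqrt a,4/\sqrt a]$. Let $x(\lambda)=(1+a-2\lambda)/(1-a)$, and let $1/t_i$ be the roots of $\mathrm{Ch}_k(x(\lambda))$, where $\mathrm{Ch}_k$ is the Chebyshev polynomial. The bound on the full product follows from $\mathrm{Ch}_k(x(0))\ge1+2ak^2\ge9$.

Order the roots as the leaves of the binary tree generated, from $\phi=\pi/2$, by

$$\mathrm{Ch}_{2j}-\cos\phi=2\big(\mathrm{Ch}_j-\cos(\phi/2)\big)\big(\mathrm{Ch}_j-\cos(\pi-\phi/2)\big).$$

A node polynomial, normalized to equal $1$ at $\lambda=0$, is bounded on $[a,1]$ by $s^{-2}\ge1$, where $s=\sin(\phi/2)$. The values of $s$ at two children multiply to half the value at their parent. By telescoping, the bounds for the siblings along any root-to-leaf path multiply to at most $2k^2$. Every proper interval of leaves is a disjoint union of such siblings from at most two paths. ∎

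**Lemma B.5.** *Take a channel $(\mathcal Z,B,n,Q)$ with $A_{\mathcal Z}\preceq KB$ and $K\ge2$. Let $Y$ have at most $n$ columns. Suppose the nonzero eigenvalues of $Y^\top A_{\mathcal Z}Y$ lie in $[1/\rho,1]$, with $\rho\ge2$, and $\|Y\|_B\le\rho^{-C_0}$ for a large absolute constant $C_0$. Then there is a channel*

$$(\mathcal Z+\operatorname{span}Y,\ B,\ n,\ CQ\sqrt\rho\,\log\rho\,\log K).$$

*Height grows by a factor of at most $(K\rho)^C$.*

*Proof.* Pad $Y$ with zero columns, and let $P'$ be the new projector. The matrix $M=P\bar YN\bar Y^\top P$ has the same range as $P-P'$. Its nonzero eigenvalues lie in $[c_0/\rho,1]$.

Take the steps of Lemma B.4 with $a=c_0/\rho$. The sequence $P-t_iM$ is $4k^4$-bounded, and its product is within $1/9$ of $P'$. With $v_i=\sqrt{t_i}\|Y\|_B$, property (C2) gives

$$\|T(-\sqrt{t_i}Y,\sqrt{t_i}Y)-(P-t_iM)\|\le v_i^3+v_i^2\sqrt{t_i}.$$

For large $C_0$, inequality (4) shows that the product of these channel matrices is $8k^4$-bounded and within $1/4$ of $P'$. By Lemma B.1, $P'$ has price $CQ\sqrt\rho\log\rho$.

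The new channel is $P'T(W,V)P'$, with $\Psi'=P'\Psi$ and the same $N$. Since $\|T(W,V)\|\le4K$, Lemma B.1 gives its price and height. ∎

### B.3 Turning a Block into Memory

We use three standard Gaussian facts (see Vershynin, 2012).

- **(G1)** If $B\succeq0$ and $Z$ is standard Gaussian with $s$ columns, then with probability at least $1-2e^{-s}$,
$$\|Z^\top BZ-\operatorname{tr}(B)I\|\le C(\sqrt s\|B\|_F+s\|B\|).$$
This is Bernstein's inequality combined with a net. In particular, $\|Z\|_B^2\le C(\operatorname{tr}B+s\|B\|)$.
- **(G2)** For $p\ge s$, the singular values of a standard Gaussian $p\times s$ matrix lie within $\sqrt s+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$.
- **(G3)** A $\sigma$-Lipschitz function of standard Gaussians deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2\sigma^2)}$.

The next lemma amplifies all directions equally without knowing the curvature.

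**Lemma B.6.** *Let $\eta>0$ be below a small absolute constant. There is a random list of $p\le\eta^{-C}$ matrices $H_i\in\mathbb R^{m\times m}$, whose length and law depend only on $m$ and $\eta$, with the following property. For every $\eta I\preceq S\preceq I$, with probability at least $1-Ce^{-m}$, all $\|H_i\|\le1$, the sequence $\exp(S^{1/2}H_iS^{1/2})$ is $2$-bounded, and its product is*

$$(1+\eta\tau)I+O(\eta^2),\qquad \tau=\operatorname{tr}(S)/m.$$

*Proof.* Put $h=\eta^4$, $k=\lceil\eta^{-11}\rceil$ and $u=\lceil128\eta^{-5}\rceil$. Let $J=(G-G^\top)/\sqrt{2m}$ with $G$ standard Gaussian. The matrix $O_J=\exp(hS^{1/2}JS^{1/2})$ is orthogonal. By rotation invariance, assume $S=\operatorname{diag}(s_1,\dots,s_m)$.

Let $\mathcal E(M)=\mathbb E\,O_J^\top MO_J$. Taylor expansion and $\mathbb E\|J\|^3\le C$ give

$$\mathcal E(\operatorname{diag}x)=\operatorname{diag}(\Pi x)+O(h^3\|x\|_\infty),\qquad (\Pi x)_i=x_i+\frac{h^2}{m}\sum_js_is_j(x_j-x_i).$$

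The matrix $\Pi$ is symmetric and stochastic, and all its entries are at least $h^2\eta^2/m$. It preserves the mean of $x$ and contracts $\max x-\min x$ by the factor $1-h^2\eta^2$. Since $\mathcal E$ does not increase the spectral norm,

$$\|\mathcal E^k(S)-\tau I\|\le e^{-kh^2\eta^2}+Ckh^3=O(\eta).$$

Let $\Omega_i=O_{J_{ik}}\cdots O_{J_{i1}}$ for $i\le u$, with independent copies $J_{il}$. The matrix $M=u^{-1}\sum_i\Omega_i^\top S\Omega_i$ has mean $\mathcal E^k(S)$.

The exponential is $1$-Lipschitz on skew matrices. Hence, for a unit vector $x$, the squared Lipschitz constant of $x^\top Mx$ in the Gaussian entries is at most $8h^2k/(mu)\le\eta^2/(8m)$. Apply (G3) on a $1/4$-net of size $9^m$. This gives $M=\tau I+O(\eta)$ with probability at least $1-2e^{-m}$. By (G2), all $\|hJ_{il}\|\le1$ with probability at least $1-e^{-m}$.

For each $i$, append to the list

$$hJ_{i1},\dots,hJ_{ik},\ (\eta/u)I,\ -hJ_{ik},\dots,-hJ_{i1}.$$

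The resulting sequence is $e^\eta$-bounded. Its product is $\prod_i\Omega_i^\top e^{\eta S/u}\Omega_i=I+\eta M+O(\eta^2)$. ∎

We can now prove the main lemma. It replaces $B$ by $B/K$ at a cost polylogarithmic in $K$, and it can double the width. The new distortion obeys the same bounds as the old one, so errors do not accumulate across epochs.

**Lemma B.7.** *Take a channel $(\mathcal Z,B,n,Q)$ with $A_{\mathcal Z}\preceq B$. Let $Y$ have $m\le2n$ columns, with $\|Y\|_B\le1$ and $Y^\top A_{\mathcal Z}Y\succeq I/\Gamma$. Let $K\ge2$ and $\Theta=2\Gamma\log_2K$. With probability at least $1-Ce^{-m}$ over fresh Gaussian draws, there is a channel*

$$(\mathcal Z+\operatorname{span}Y,\ B/K,\ m,\ Q\Theta^C).$$

*Height grows by a factor of at most $(K\Theta)^C$. The construction uses $\Gamma$, $K$ and one integer $g\le\Theta^C$.*

*Proof.* Let $\eta=\Theta^{-C_1}$ for a large absolute constant $C_1$, and let $p$ be the length in Lemma B.6. Put

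$$\xi=\eta^3/p,\quad k=\lceil C\xi^{-2}\rceil,\quad a=1/\lceil k/\xi\rceil,\quad a_0=a^2K^{-3/2},\quad l_0=\lceil3\Gamma/c_0\rceil.$$

For large $C_1$ we have $l_0\le1/\eta$. Also $k,1/a\le\eta^{-C}$. The constants in $O(\cdot)$ below do not depend on $C_1$.

**Step 1: average out the distortion.** Let $G_1,\dots,G_k\in\mathbb R^{n\times m}$ have independent $\mathcal N(0,1/(kn))$ entries. Put $\sigma=\operatorname{tr}(N)/n\in[c_0,1]$. Apply (G1) to the stacked matrix, with $I_k\otimes N$ and with $I$. With probability at least $1-4e^{-m}$,

$$\Big\|\sum_iG_i^\top NG_i-\sigma I\Big\|\le\xi,\qquad \|G_i\|\le2.$$

For $V,W\in\mathbb R^{d\times m}$ with $v=\|V\|_B\le a$ and $w=\|W\|_B\le a$, define

$$\mathcal T(W,V)=\prod_iT(WG_i^\top,VG_i^\top),\qquad \Psi^\circ(W)=\sum_i\Psi(WG_i^\top)G_i.$$

This product retains the form (C1). Since $A_{\mathcal Z}\preceq B$, each factor differs from $P$ by $O(vw)$. Expand the product and use (C2) and $ka\le\xi$ to obtain

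$$\mathcal T(W,V)=P+\Psi^\circ(W)\bar V^\top P+O(\xi v^2),\qquad \Psi^\circ(W)=\sigma P\bar W+O(\xi a). \tag{5}$$

**Step 2: amplify and erase.** Let $P'$ be the new projector. Write $\sqrt\sigma P\bar Y=US^{1/2}$ with $U^\top U=I$. Then

$$P=P'+UU^\top,\qquad (c_0/\Gamma)I\preceq S\preceq I.$$

For an $m\times m$ matrix $E$, write $[E]=P'+UEU^\top$. If $\|H\|\le1$, then (C1) and (5) give

$$\mathcal T(aYH,aY)=\big[I+a^2S^{1/2}HS^{1/2}+O(\xi a^2)\big].$$

Its $a^{-2}$-th power is $[\exp(S^{1/2}HS^{1/2})+O(\xi)]$.

Apply this to the list in Lemma B.6. By (4), we obtain a product of channel matrices equal to $[F]$, where

$$F=(1+\eta\tau)(I+O(\eta^2)),\qquad \tau\ge c_0/\Gamma.$$

Taking $H=-I$ gives $[E]$ with $E=e^{-S}+O(\xi)$, so $\|E\|\le e^{-c_0/(2\Gamma)}$. Thus $[E]^{l_0}$ is within $1/4$ of $P'$. By Lemma B.1, $P'$ has price $Q\Theta^C$.

**Step 3: load.** For $v=\|V\|_B\le a$, define

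$$\mathcal L(V)=[E]\,\mathcal T(aY,V)\;[E]\,\mathcal T(aY,V/\sqrt2)\cdots[E]\,\mathcal T(aY,V/\sqrt{l_0}).$$

Each factor $\mathcal T$ has the form $P+UH\bar V^\top P$. By induction,

$$\mathcal L(V)P'=P'+UH_V\bar V^\top P' \tag{6}$$

for some matrix $H_V$.

Each such factor differs from $P$ by $O(v)$. Also $\|[E]\|\le1$ and $l_0v\le\eta$. Expanding to first order and using (5) gives

$$U^\top\mathcal L(V)P'=a\sqrt\sigma\,D_0\bar V^\top P'+O(l_0^2v^2), \tag{7}$$

where

$$D_0=\frac1{a\sqrt\sigma}\sum_{l=1}^{l_0}l^{-1/2}E^lU^\top\Psi^\circ(aY)=\sum_{l=1}^{l_0}l^{-1/2}e^{-lS}S^{1/2}+O(l_0^2\xi).$$

The matrix $D_0$ does not depend on $V$. For an eigenvalue $s$ of $S$, the last sum is a Riemann sum of mesh $s$ for the decreasing function $x^{-1/2}e^{-x}$. It lies between $\int_1^3x^{-1/2}e^{-x}dx>0.21$ and $\sqrt\pi$. Since $l_0^2\xi\le\eta$, the singular values of $D_0$ lie in $[1/5,2]$.

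**Step 4: assemble.** Let $g$ be the least integer with $(1+\eta\tau)^ga_0a\sqrt\sigma\ge1/3$. This quantity is then at most $2/5$. Moreover,

$$g\eta^2=O\big(\eta\Gamma(\log K+\log(1/\eta))\big),$$

which is as small as we wish for large $C_1$. Hence $(1+\eta\tau)^{-g}F^g$ is within $1/10$ of $I$. The matrix

$$D=a_0a\sqrt\sigma\,F^gD_0$$

therefore has singular values in $[1/20,1]$.

For $v'=\|V\|_{B/K}\le1$, we have $\|a_0V\|_B=a_0\sqrt K\,v'\le a$. Define $\Phi(V)^\top=F^gU^\top\mathcal L(a_0V)P'$. By (7),

$$\|\Phi(V)^\top-D\bar V^\top P'\|=O\big(l_0^2a_0Kv'^2/a\big)\le\frac{v'^2}{2\sqrt K}. \tag{8}$$

Unloading is the transpose of loading. By (6),

$$T'(W,V):=P'\mathcal L(a_0W)^\top[F^g]^\top[F^g]\,\mathcal L(a_0V)P'=P'+\Phi(W)\Phi(V)^\top,$$

and this has the form (C1). Put $N'=D^\top D$ and $\Psi'(W)=\Phi(W)D$. Then $c_0I\preceq N'\preceq I$. Inequality (8) gives $\|\Phi(W)\|\le2\sqrt K\|W\|_{B/K}$, and then both inequalities in (C2).

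Finally, $T'$ is a product of $\Theta^C$ old channel matrices and their transposes, together with two copies of $P'$. Consecutive products within $\mathcal L$, or within one copy of $[F]$, have norm $O(1)$. Powers of $F$ up to $g$ have norm $O(1/(a_0a))$. The sequence is thus $(K\Theta)^C$-bounded, and Lemma B.1 gives (C3) and the height. ∎

### B.4 Choosing the Blocks

Let $z_1,z_2,\dots$ be independent standard Gaussian directions. Write $Z_s=[z_1,\dots,z_s]$ and $A_s=A_{\operatorname{span}Z_s}$. Define

$$\Lambda(s)=\sum_i\min(\lambda_i,\lambda_s),\qquad1\le s\le d.$$

This function is nonincreasing, and $\Lambda(1)/\Lambda(d)\le\kappa$. The second estimate below uses the range-finder argument of Halko et al. (2011).

**Lemma B.8.** *Let $\theta>0$, and let the integers $s^-,s,s^+$ satisfy $\theta s\le s^-\le(1-\theta)s$ and $(1+\theta)s\le s^+\le d$. With probability at least $1-Ce^{-c_\theta s}$,*

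$$Z_s^\top AZ_s\succeq c_\theta\Lambda(s^+)I,\qquad \operatorname{tr}A_s+s\|A_s\|\le C_\theta\Lambda(s^-).$$

*Proof.* Work in an eigenbasis of $A$. Put $p=s^+$. Applying (G2) to the first $p$ rows gives $Z_s^\top AZ_s\succeq c_\theta s\lambda_pI$. This suffices if $\Lambda(p)\le Cs\lambda_p$. Otherwise apply (G1) to $\operatorname{diag}(\min(\lambda_i,\lambda_p))\preceq A$. This matrix has trace $\Lambda(p)$ and squared Frobenius norm at most $\lambda_p\Lambda(p)$, so $Z_s^\top AZ_s\succeq\Lambda(p)I/2$.

Now put $p=s^-$. Split $Z_s$ into its first $p$ rows $G_1$ and remaining rows $G_2$. Split $x$ likewise, and let $A'=\operatorname{diag}(\lambda_{p+1},\dots,\lambda_d)$. Subtracting $Z_sG_1^\dagger x_1$ from $x$ shows that

$$x^\top A_sx\le\|A'^{1/2}(x_2-G_2G_1^\dagger x_1)\|^2.$$

By (G1) and (G2), $\beta:=\|A'^{1/2}G_2\|^2\|G_1^\dagger\|^2\le C_\theta\Lambda(p)/s$. Thus $A_s\preceq2\operatorname{diag}(\beta I_p,A')$, which gives the second claim. ∎

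**Proof of Theorem 4.1.** Fix an integer $b\ge2$. Constants $C_b,c_b$ depend only on $b$. Let $n_*$ be a sufficiently large multiple of $8b$, and let $q=8n_*$.

If $d\le4n_*$, use the first channel of Lemma B.3 with $K=(2\kappa)^C$. Apply Lemma B.5 once to a rescaled Gaussian block of $q$ columns. By (G2), $\rho=O(\kappa)$, and the new projector is zero. This proves the theorem in that case, so assume $d>4n_*$.

If $d_{\rm eff}\ge4n_*$, let $n_0$ be the largest multiple of $n_*$ not exceeding $d_{\rm eff}/4$. Otherwise let $n_0=n_*$; we call this the *small case*. Put $n_j=2^jn_0$. Let $\ell$ be the largest $j\ge1$ with $6bn_j\le d$, or $0$ if there is none. Then

$$2^\ell\le d/d_{\rm eff},\qquad d<12bn_\ell.$$

**Cuts.** The *drop* of an interval $[u,u']$ is $\Lambda(u)/\Lambda(u')$. We choose cuts $s$, each with a window $[s^-,s^+]$.

1. For $1\le j\le\ell$, divide $[3bn_j,6bn_j]$ into $b$ equal intervals. Write the one of least drop as $[s_j-n_j,s_j+2n_j]$. It is the window of the two cuts $s_j$ and $s_j+n_j$.
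2. Put $s_0=0$ and $s_0^-=s_0^+=1$. Outside the small case, add the cut $n_0$ with window $[n_0/2,2n_0]$. Here $\Lambda(2n_0)\ge\operatorname{tr}A-2n_0L\ge\Lambda(1)/2$.
3. Put $s_{\ell+1}=s_{\ell+1}^+=d$. Fill each $[s_j+n_j,s_{j+1}]$ from the left with as many tiles of length $n_j/4$ as fit. Divide each tile into $b$ equal windows, and cut at the midpoint of the one of least drop.

Drops multiply over adjacent intervals. The windows chosen in rule 1 therefore have total drop at most $\kappa^{1/b}$, and so do those chosen in rule 3.

The directions between consecutive cuts form a block. The last cut $s$ satisfies $0<d-s\le n_\ell/2$, and we follow it by a final block of $n_\ell$ directions. Epoch $j$ consists of the $O(b)$ blocks that start in $[s_j,s_{j+1})$. Each has between $c_bn_j$ and $n_j$ columns. The only exception is the first block in the small case, which has at most $2n_0\le q$ columns.

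**Spectra of the blocks.** Lemma B.8 applies to every nonzero cut with $\theta=1/(100b^2)$. For the block $Y$ between cuts $s<s'$, the matrix $Y^\top A_sY$ is a Schur complement of $Z_{s'}^\top AZ_{s'}$. Also $Y$ is independent of $A_s$. Lemma B.8 and (G1) show that the nonzero eigenvalues of $Y^\top A_sY$ lie in

$$\big[c_b\Lambda(s'^+),\ C_b\Lambda(s^-)\big]. \tag{9}$$

For $s=0$, the upper bound uses $n_0\le C_bd_{\rm eff}$.

For the final block, $A_s$ has rank $d-s$ and nonzero eigenvalues at least $\mu$. Then (G2) gives (9) with $s'^+=d$, and the projector after this block is zero.

**Epochs.** Put

$$\rho_j=\frac{\Lambda(s_j^-)}{\Lambda(s_{j+1}^+)},\qquad K_j=(C_b\rho_j)^C,\qquad B_0=4A,\qquad B_{j+1}=A_{s_{j+1}}+B_j/K_j.$$

The intervals defining the $\rho_j$ cover each point at most twice, apart from endpoints. Hence $\prod_j\rho_j\le\kappa^2$. Since $K_j\ge4\rho_j$, Lemma B.8 and induction give

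$$\operatorname{tr}B_j+n_j\|B_j\|\le C_b\Lambda(s_j^-),$$

with a constant independent of $j$ and of the choice of $K_j$. The matrix $B_j$ depends only on earlier directions. By (G1), every block of epoch $j$ therefore satisfies

$$\|Y\|_{B_j}^2\le C_b\Lambda(s_j^-). \tag{10}$$

Epoch $j$ starts with a channel on $\operatorname{span}Z_{s_j}$, with matrix $B_j$ and width at least $n_j/2$. For $j=0$, this is the second channel of Lemma B.3. Rescale the first block using (10) and apply Lemma B.7 with $K=K_j$. By (9), we can take $\Gamma_0=C_b$, and for $j\ge1$ we can take $\Gamma_j$ to be $C_b$ times the drop chosen in rule 1. The result has width $n_j$ and matrix $B_j/K_j$.

In the small case, we replace this operation in epoch $0$ by the first channel of Lemma B.3, with matrix $B_0/K_0$. Outside the small case, every iteration has one probe.

Rescale each remaining block by the upper bound in (9), and apply Lemma B.5 with

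$$\rho=C_b\Lambda(s^-)/\Lambda(s'^+)\le C_b\rho_j.$$

By (10), the rescaled block has $\|Y\|_{B_j/K_j}^2\le C_b\rho_j/K_j$. The hypothesis of Lemma B.5 holds once the constants in $K_j$ are large enough. At the end of the epoch, enlarge $B_j/K_j$ to $B_{j+1}$.

The total failure probability is at most $\sum_jCb\,e^{-c_bn_j}$, where $c_b$ does not depend on $n_*$. This is at most $0.1$ for large $n_*$.

**Length and height.** The initial price is $O(n_0\log2n_0)$. The factors $\sqrt{\Lambda(s^-)/\Lambda(s'^+)}$ telescope, up to the drops of the windows. Their product is $O(\kappa^{1/2+C/b})$. Likewise,

$$\prod_j\Gamma_j^C\le C_b^{\ell+1}\kappa^{C/b}.$$

The remaining factors in epoch $j$ multiply to at most $(C_b\log K_j)^{Cb}\le C_b'\rho_j^{1/b}$. The final projector, which is zero, therefore has price at most

$$C_b^{\ell+1}\,n_0\log(2n_0)\,\kappa^{1/2+C/b}.$$

Taking $\zeta=1/2$ gives a program of at most this length and of norm at most $1/2$. Its height is at most

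$$\prod_j(C_b\rho_j)^{Cb}\le(2\kappa d/d_{\rm eff})^{C_b'}.$$

**The list.** Only factor-two approximations to $\Lambda$ are needed. Given $d,\mu,L,d_{\rm eff}$ and the Gaussian draws, epoch $j$ is specified by:

- $O(b)$ choices of windows;
- $O(b)$ integers of size $O(1+\log\rho_j)$, giving $\log_2\Lambda$ at the window ends relative to its value at $s_j^-$;
- the integer $g\le(2\Gamma_j\log_2K_j)^C$ from Lemma B.7.

With self-delimiting codes, all epochs together need at most $C_b(\ell+1)+(C/b)\log_2\kappa$ bits. List the programs described by all strings of at most this length, discarding any that exceed the length bound.

Finally, choose $b\ge C/\delta$ and use $n_0\le d$ and $2^\ell\le d/d_{\rm eff}$. This gives the stated bounds on the length and on the size of the list. ∎
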